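# Solving Hybrid Factored MDPs Without a Basis Approximation Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Guestrin, Hauskrecht and Kveton for hybrid approximate linear programming (HALP) contains the distance from the optimal value function to the span of the basis. This distance is unknown, and later bounds for relaxed linear programs retain it. We show that it can be replaced by any prescribed $\eta>0$ when the variables interact through a graph that has bounded treewidth or, more generally, excludes a fixed minor. From the graph and the reward ranges alone, we construct a random basis and a linear program of linear size whose expected error is at most $\eta$. The scopes of the basis functions and the grid resolution do not depend on the number of variables. We assume nothing about the value function, the strength of the interactions, or the degrees of the graph. The analysis also gives a policy that is $\eta$-optimal in every state. Finally, we exhibit tree-structured problems on which the earlier bound stays above a constant for every basis of sublinear width.

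## 1 Introduction

Factored Markov decision processes (MDPs) describe large control problems through local rewards and local transitions. For models with both continuous and discrete variables, Guestrin, Hauskrecht and Kveton [1] fit a linear value function $H\mathbf w$ by a linear program, the $\varepsilon$-HALP, whose constraints are imposed on a grid. Variable elimination [3] solves this program efficiently when its cost network has small treewidth. Building on de Farias and Van Roy [2], they prove that an optimal solution violating no constraint by more than $\delta$ satisfies

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\frac{2\delta}{1-\gamma}+\frac{2\psi^\top L}{1-\kappa}\min_{\mathbf w}\|V^*-H\mathbf w\|_{\infty,1/L}.\tag{1}$$

The grid controls the first term. The second is small only if the basis happens to fit $V^*$, and the structure that makes the program tractable says nothing about it. A term of the same kind appears in the journal version [4], in smoothed approximate linear programming [5], and in the bounds for relaxed programs of Lakshminarayanan *et al.* [6] and Shariff and Szepesvári [7]. The bounds for random features [8] depend instead on a norm of a representation of $V^*$.

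In this paper, we show that the structure of the model is enough to control the whole error. We measure rewards in units of the sum of the ranges of the local rewards. For every $\eta>0$, we construct a random factored basis on which the $\varepsilon$-HALP satisfies

$$\mathbb E\,\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\eta\qquad\text{for every }\psi.\tag{2}$$

A slightly trimmed program has the same guarantee and has size linear in that of the model. Adding our basis to any other basis replaces the last term of (1) by its minimum with a quantity of mean at most $\eta$. The result covers planar networks, whose treewidth can be large. It cannot be obtained by inserting a good basis of small width into (1), since such a basis need not exist (Section 6.1).

The closest guarantees for multiagent control restrict the policies or the dynamics. Qu *et al.* [9] optimize within localized policies. Zhang *et al.* [10] compare such policies with the centralized optimum under entropy regularization and weak interactions. Anand *et al.* [11] subsample homogeneous agents attached to one global agent. For static optimization, Romero *et al.* [12] show that constraint satisfaction instances of bounded treewidth and bounded signature are close to instances of bounded size. Our decomposition is a stochastic, sequential counterpart of their result.

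Several ingredients are known. Solving the parts of a reward separately gives an upper bound on $V^*$ [13, 14]. Deleting random layers of a graph is Baker's technique [15], which we use in the form given by Dvořák and Sereni [16]. Scenario trees are standard [17, 18], but the usual bounds on their size grow with the number of joint actions. We remove this dependence by approximating a function with an average of functions of few variables, a device familiar from the margin analysis of boosting [19]. The new steps are a *folding* construction, which splits the reward into small blocks while keeping the width bounded, and an induction on the horizon that alternates between sampling rewards and sampling scenarios.

The constants in our results grow very quickly with $1/\eta$ and $1/(1-\gamma)$. We prove an approximation scheme and make no claim of practical efficiency.

## 2 Hybrid factored MDPs on sparse graphs

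**Variables:** There are $n$ variables in all, divided into state variables $X_i$ and action variables $A_i$. Each ranges over $[0,1]$ with the usual metric, or over at most $q_0$ values with the discrete metric.

**Factored transition:** Given $(\mathbf x,\mathbf a)$, the next-state variables are independent, and the law of $X_i'$ depends only on a set $\mathsf{Par}(X_i')$ of current state and action variables. We write $Pf(\mathbf x,\mathbf a)$ for the expectation of $f$ at the next state.

**Rewards:** After shifting and rescaling, $R=\sum_{j=1}^M c_jr_j$, where $c_j>0$ and $\sum_jc_j=1$. Each $r_j$ takes values in $[0,1]$ and has a nonempty scope $S_j$. For any probability vector $b$, we put $R_b=\sum_jb_jr_j$.

**Regularity:** There is $K\ge1$ such that moving one variable by a distance $\rho$ changes each $r_j$ by at most $K\rho$, and changes the law of each $X_i'$ by at most $K\rho$ in the Wasserstein distance $W_1$. Discrete models satisfy this with $K=1$. The beta transitions of [1] satisfy it when their parameters are uniformly Lipschitz and bounded away from zero.

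**Interaction graph:** The graph $\mathcal G$ has the variables as vertices. It has a clique on each $S_j$ and on each $\{X_i\}\cup\mathsf{Par}(X_i')$. We assume that $\mathcal G$ has treewidth at most $\omega$, or excludes a fixed graph as a minor. In both cases its cliques have at most $\Delta$ vertices, for a constant $\Delta\ge2$. If every state variable occurs in some basis function, then $\mathcal G$ is a subgraph of the cost network of [1]. Bounded treewidth of $\mathcal G$ thus follows from the tractability condition of that paper.

**Value function:** The discount is $\gamma\in[0,1)$, and $B=1/(1-\gamma)$. The optimal value and action-value functions for the reward $R_b$ are $V^*[b]$ and $Q^*[b]$. They take values in $[0,B]$ and are convex in $b$. We omit $[b]$ when $b=c$.

A *constant* may depend on $\eta,\gamma,K,q_0$ and the graph class, but not on $n$ or $M$. Running times count arithmetic operations. Local rewards, transition probabilities of grid cells, and objective coefficients are taken as given.

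## 3 Approximate linear programming and upper bounds on the value

### 3.1 Formulation

Let $H\mathbf w=\sum_iw_if_i$, where the $f_i$ are bounded and include the constant function. Let $\psi$ be a distribution on states, and write $\psi^\top f$ for the mean of $f$ under $\psi$. The HALP is

$$\text{minimize}_{\mathbf w}\ \ \psi^\top H\mathbf w\qquad\text{subject to}\quad H\mathbf w-\gamma PH\mathbf w\ge R\ \text{ at all }(\mathbf x,\mathbf a).$$

A *relaxed HALP* keeps a subset of the constraints. The $\varepsilon$-HALP keeps those whose continuous coordinates are multiples of $2\varepsilon$. A solution is *$\delta$-infeasible* if it violates no HALP constraint by more than $\delta$.

As in [4], a *Lyapunov function* is a positive $L$ in the span of the basis with $\gamma PL(\mathbf x,\mathbf a)\le\kappa L(\mathbf x)$ everywhere, for some $\kappa<1$. The constant function qualifies, with $\kappa=\gamma$.

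### 3.2 Theoretical analysis

The argument behind (1), due to [2], remains valid when $V^*$ is replaced by any solution of the Bellman inequalities.

**Proposition 1** *Let $R'\ge R$, and let $U$ be a bounded function with $U\ge R'+\gamma PU$ everywhere. Let $\widehat{\mathbf w}$ be optimal for a relaxed HALP with reward $R'$, and suppose $H\widehat{\mathbf w}\ge V^*-\beta$ with $\beta\ge0$. Then, for every Lyapunov function $L$,*

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le2\beta+\psi^\top(U-V^*)+\frac{2\psi^\top L}{1-\kappa}\min_{\mathbf w}\|U-H\mathbf w\|_{\infty,1/L}.$$

*If $\widehat{\mathbf w}$ is $\delta$-infeasible, one can take $\beta=\delta B$.*

**Proof:** Suppose $|U-H\mathbf w|\le eL$, and let $W=H\mathbf w+\frac{1+\kappa}{1-\kappa}eL$. Then

$$W-\gamma PW\ge R'-(1+\kappa)eL+(1+\kappa)eL=R'.$$

So $W$ is feasible, and $\psi^\top H\widehat{\mathbf w}\le\psi^\top W\le\psi^\top U+\frac{2e}{1-\kappa}\psi^\top L$. The bound follows because $|y|\le y+2\beta$ whenever $y\ge-\beta$. If $\widehat{\mathbf w}$ is $\delta$-infeasible, then $H\widehat{\mathbf w}+\delta B$ satisfies the Bellman inequalities and therefore dominates $V^*$. ■

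The choice $U=V^*$ gives (1). We shall construct a factored $U$ that is close to $V^*$ on average, although it may be far from $V^*$ in max-norm.

## 4 Factored block basis

### 4.1 Grid and horizon

Fix $\eta\in(0,1)$ and put $\zeta=\eta/(14B^2)$. Let $T\ge1$ be the least integer with $\gamma^T\le\zeta$. Let $\varepsilon$ be the largest number such that $1/(2\varepsilon)$ is an integer and $\varepsilon\le\zeta(2K\Delta)^{-T}$. Each variable has at most $q=\max\{3,q_0,1+1/(2\varepsilon)\}$ grid values.

Let $[\cdot]$ round each coordinate to the nearest grid value, with a fixed rule for ties. The *grid MDP* has grid states and grid actions, and it rounds the next state after each transition. It has the same parent sets as the original. We write $V_t[b]$ and $Q_t[b]$ for its optimal $t$-step discounted values under the reward $R_b$.

**Lemma 1** *For all $b,\mathbf x,\mathbf a$, we have $|Q^*[b](\mathbf x,\mathbf a)-Q_T[b]([\mathbf x],[\mathbf a])|\le2\zeta B$. The same bound holds for $|V^*[b](\mathbf x)-V_T[b]([\mathbf x])|$.*

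**Proof:** Let $Q_t^\circ$ be the $t$-step action-value function of the hybrid MDP. Let $\lambda(f)$ be the sum, over all variables, of the Lipschitz constant of $f$ in that variable. Then $\lambda(R_b)\le K\Delta$, and maximizing over actions does not increase $\lambda$. Each next-state coordinate has at most $\Delta$ parents, so coupling these coordinates separately gives $\lambda(Pf)\le K\Delta\lambda(f)$. By induction, $1+\lambda(Q_t^\circ)\le(2K\Delta)^t$.

For $t\le T$, rounding the arguments therefore changes $Q_t^\circ$ by at most $\zeta$. Hence $e_t=\sup|Q_t^\circ(\mathbf x,\mathbf a)-Q_t([\mathbf x],[\mathbf a])|$ satisfies $e_t\le\zeta+\gamma e_{t-1}$ with $e_0=0$, and $e_T\le\zeta B$. Also $|Q^*-Q_T^\circ|\le\gamma^TB\le\zeta B$. Maximizing over actions gives the second claim. ■

For a set $S$ of variables, let $\mathrm{An}_0(S)=S$. Obtain $\mathrm{An}_{t+1}(S)$ from $\mathrm{An}_t(S)$ by adding $\mathsf{Par}(X_i')$ for each of its state variables $X_i$. The *cone* of term $j$ is $C_j=\mathrm{An}_T(S_j)$. It has at most $D=\Delta^{T+1}$ variables.

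Let $C(b)$ be the union of the cones $C_j$ with $b_j>0$. Let $S(b)$ be the set of state variables in the corresponding sets $\mathrm{An}_{T-1}(S_j)$. By induction on the horizon, $V_T[b]$ depends only on $S(b)$. The backprojection $Pf$ of any function $f$ of $S(b)$ depends only on $C(b)$.

### 4.2 Hierarchy of reward terms

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a path from a root. The next lemma is essentially in [16]. We include a proof to make the sampling explicit.

**Lemma 2** *For each $p\in(0,1)$, one can sample in polynomial time a set $Z$ with $\Pr(v\in Z)\le p$ for every $v$, together with an elimination forest of $\mathcal G-Z$ whose depth is bounded in terms of $p$ and the graph class. For treewidth $\omega\ge1$, the depth is at most $\lceil\omega/p\rceil^\omega$ and the time is linear.*

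**Proof:** Pass to a chordal supergraph of treewidth at most $\omega$, which takes linear time for fixed $\omega$ [20]. For an integer $g\ge2$, we obtain probability at most $\omega/g$ and depth at most $g^\omega$ by induction on $\omega$. The case $\omega=0$ is trivial.

Take breadth-first layers $L_0,L_1,\dots$ of each component. Each layer has treewidth at most $\omega-1$, since contracting the earlier layers produces a vertex adjacent to all of it. Moreover, the neighbors in $L_{i-1}$ of a component of $L_i$ form a clique. Otherwise two nonadjacent neighbors would lie on a chordless cycle, formed by a shortest path through that component and a shortest path through $L_0\cup\dots\cup L_{i-2}$.

Delete the layers in a uniformly random residue class modulo $g$. Apply the induction hypothesis to each component of each remaining layer. Hang the resulting forest below the deepest surviving vertex of its neighboring clique in the previous layer, if there is one. The surviving vertices of a clique lie on one path from a root, so this gives an elimination forest. Its depth is at most $(g-1)g^{\omega-1}$, and each vertex is deleted with probability at most $1/g+(\omega-1)/g$.

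For an excluded minor, we use the following theorem [21]. For every $g\ge2$, the vertices can be partitioned in polynomial time into $g$ sets such that deleting any one set leaves treewidth $O(g)$. Take $g=\lceil2/p\rceil$, delete a random set, and apply the first case with $p/2$. ■

Apply the lemma with $p=\zeta/D$, and let $h$ be one more than the depth bound. We keep the terms $J=\{j:C_j\cap Z=\emptyset\}$. Their weight $c(J)=\sum_{j\in J}c_j$ satisfies

$$\mathbb E[1-c(J)]\le\zeta.\tag{3}$$

Let $\nu$ be the restriction of $c$ to $J$, normalized to sum to one. If $J$ is empty, we use only the constant basis function and read every expression multiplied by $c(J)$ as zero.

Add a root above the forest. Each scope $S_j$ with $j\in J$ is a clique, so it lies on a path from the root. Attach $j$ as a new leaf below the deepest vertex of $S_j$, and discard the nodes with no term below them. This gives a tree $\mathcal T$ of height at most $h$ with leaf set $J$. The *home* of a variable $v\in C(\nu)$ is the lowest common ancestor of the leaves $j$ with $v\in C_j$.

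**Lemma 3** *At most $\ell=hD$ variables have their homes on any one root-to-leaf path.*

**Proof:** A leaf $j$ is home only to variables of $C_j$. Suppose $v$ has an internal home $u$, and let $\Pi$ be the set of forest vertices on the path from the root to $u$, inclusive. Then $v\in C_j\cap C_{j'}$ for leaves $j,j'$ in the subtrees of different children of $u$. Chains of at most $T$ parent steps lead to $v$ from $S_j$ and from $S_{j'}$. They stay inside the two cones, so they avoid $Z$.

If both chains avoided $\Pi$, they would connect the subtrees of two children of $u$ in $\mathcal G-Z-\Pi$. An elimination forest does not allow this, so $v\in\mathrm{An}_T(\Pi)$. A root-to-leaf path has at most $h-1$ forest vertices, and is thus home to at most $(h-1)\Delta^T+D\le\ell$ variables. ■

### 4.3 Folding the hierarchy into blocks

The tree has bounded height, but one variable may affect arbitrarily many terms. We therefore split the reward into small blocks, each of which is a sample of the whole.

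Fix an integer $s\ge1$. For a node $u$, let $\nu_u$ be $\nu$ conditioned on the leaves below $u$. For a child $u'$ of $u$, let $p_{u'}$ be its share of the weight below $u$. We define step functions $\phi_u$ from $[0,1)$ to probability vectors, from the leaves upward.

At a leaf, $\phi_u$ is constantly the unit vector of that term. At an internal node, cut $[0,1)$ into consecutive half-open intervals of lengths $p_{u'}$, and place a rescaled copy of $\phi_{u'}$ on each. Call the result $\tilde\phi_u$. Draw fresh independent uniform shifts $\theta_0,\dots,\theta_{s-1}\in[0,1)$, and set

$$\phi_u(y)=\frac1s\sum_{i=0}^{s-1}\tilde\phi_u(z_i(y)),\qquad z_i(y)=\frac{i+\{y+\theta_i\}}{s},\tag{4}$$

where braces denote the fractional part. Let $\phi$ be the function at the root. Its values are the *blocks*.

**Lemma 4** *For every outcome of the shifts:*

1. *$\int_0^1\phi(y)\,dy=\nu$, and each block has at most $s^h$ nonzero entries.*
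2. *$\phi$ has at most $(2sh+1)M$ pieces.*
3. *The graph with a clique on $C(b)$ for each block $b$ has a path decomposition with bags of size at most $k=2\ell(4s)^h$.*

**Proof:** The map $z_i$ sends the uniform distribution on $[0,1)$ to the uniform distribution on $[i/s,(i+1)/s)$. By induction, $\int\phi_u=\int\tilde\phi_u=\nu_u$. Each level multiplies the support size by at most $s$. This proves part 1.

The points $i/s$ and $(i+\theta_i)/s$ cut $[0,1)$ into at most $2s$ half-open *segments*. Each segment is the increasing affine image, under some $z_i$, of an interval of values of $y$. So (4) adds at most $2s$ pieces. There are at most $hM$ internal nodes, which proves part 2.

For any of these step functions, call a variable *active* at $y$ if it belongs to $C(b)$ for the value $b$ at $y$. Call it *open* at $y$ if it is active at some $y'\le y$ and at some $y''\ge y$. The sets of open variables on successive pieces form a path decomposition. Let $\mathrm{wd}$ denote their largest size. At a leaf, $\mathrm{wd}\le D\le\ell$.

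A variable that is active in the intervals of two children of $u$ has its home at $u$ or above. By Lemma 3,

$$\mathrm{wd}(\tilde\phi_u)\le\max_{u'}\mathrm{wd}(\phi_{u'})+\ell.$$

A variable that is active in two segments is open for $\tilde\phi_u$ at the left endpoint of the later one. There are at most $2s\,\mathrm{wd}(\tilde\phi_u)$ such variables. Any other variable that is open for $\phi_u$ at $y$ is open for $\tilde\phi_u$ at one of the $s$ points $z_i(y)$. Thus $\mathrm{wd}(\phi_u)\le3s\,\mathrm{wd}(\tilde\phi_u)$. It follows that $\mathrm{wd}+\ell$ grows by a factor of at most $4s$ per level, which proves part 3. ■

It remains to choose $s$. Put $\sigma=\zeta/(2T)$ and $\Theta=\lceil h^2\ell\ln q/\sigma^2\rceil$, and define

$$N_1=1,\qquad s_t=\Theta N_t,\qquad m_t=\Theta s_t^h,\qquad N_{t+1}=1+m_tN_t.\tag{5}$$

The *block basis* $\mathcal B$ uses $s=s_T$. It consists of the constant function and, for each block $b$, the indicators of the grid cells of the variables $S(b)$. It has $O(M)$ functions, each of at most $k$ variables. Their backprojections are products of one-dimensional cell probabilities. The construction uses neither $\psi$ nor the values of the $r_j$ and of the transition probabilities.

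## 5 Factored $\varepsilon$-HALP on the block basis

Solving the blocks separately lets each of them control the variables it shares with the others. We show that this freedom gains little.

We use Hoeffding's maximal inequality [22]. If each of $Y_1,\dots,Y_N$ is an average of $s$ independent variables with values in $[0,B]$, then

$$\mathbb E\max_i\,(Y_i-\mathbb EY_i)\le B\sqrt{\ln N/(2s)}.\tag{6}$$

With absolute values, the same holds with $2N$ in place of $N$.

In Sections 5.1 and 5.2 the tree $\mathcal T$ is fixed. We write $\mu_s$ for the law of $\phi(y)$ when the folding parameter is $s$, the shifts are random, and $y$ is uniform.

### 5.1 Splitting a static problem

**Lemma 5** *Give each variable a set of at most $\Lambda$ labels. For $j\in J$, let $g_j\in[0,B]$ be a function of the labels in $C_j$. Let $\mathrm{opt}(b)$ be the maximum of $\sum_jb_jg_j$ over all labelings. Then*

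$$0\le\mathbb E_{b\sim\mu_s}\mathrm{opt}(b)-\mathrm{opt}(\nu)\le Bh\sqrt{\ell\ln\Lambda/(2s)}.$$

**Proof:** The first inequality follows from convexity and Lemma 4.

For the second, let $\alpha$ label the variables with homes strictly above a node $u$. For $b$ supported below $u$, let $\mathrm{opt}_u(b,\alpha)$ be the maximum over the variables with homes at or below $u$. Define

$$e_u=\max_\alpha\Big[\int_0^1\mathrm{opt}_u(\phi_u(y),\alpha)\,dy-\mathrm{opt}_u(\nu_u,\alpha)\Big].$$

At a leaf, $e_u=0$. At an internal node, let $\chi$ range over the labelings of the variables with homes at or above $u$. By Lemma 3 there are at most $\Lambda^\ell$ of them. For $z$ in the interval of a child $u'$, put $Y_\chi(z)=\mathrm{opt}_{u'}(\tilde\phi_u(z),\chi)$. Letting each summand of (4) choose its lower labels separately gives

$$\mathrm{opt}_u(\phi_u(y),\alpha)\le\max_{\chi\text{ extending }\alpha}\ \frac1s\sum_iY_\chi(z_i(y)).$$

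Once $\chi$ is fixed, different children share no free variables. So for $\chi$ extending $\alpha$,

$$\int_0^1Y_\chi\le\sum_{u'}p_{u'}\big(\mathrm{opt}_{u'}(\nu_{u'},\chi)+e_{u'}\big)\le\mathrm{opt}_u(\nu_u,\alpha)+\sum_{u'}p_{u'}e_{u'}.$$

Combining the two displays,

$$e_u\le\sum_{u'}p_{u'}e_{u'}+\int_0^1\max_\chi\Big[\frac1s\sum_iY_\chi(z_i(y))-\int_0^1Y_\chi\Big]dy.$$

Condition on the shifts strictly below $u$, and fix $y$. The points $z_i(y)$ are independent and uniform on the intervals $[i/s,(i+1)/s)$. Hence the bracket has mean zero, and (6) bounds its expected maximum by $B\sqrt{\ell\ln\Lambda/(2s)}$. Induction on the height completes the proof. ■

### 5.2 Splitting an MDP

Lemma 5 cannot be applied with policies as labels. An agent may observe the entire state, so its number of policies grows with $n$. We instead label an agent by its actions on a scenario tree of constant size.

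Write a transition of the grid MDP as $\mathsf{next}(\mathbf x,\mathbf a,\xi)$. Here $\xi$ has independent uniform coordinates, and the $i$th output depends only on $\xi_i$ and $\mathsf{Par}(X_i')$.

A scenario tree of level 1 is a single node. A tree $\tau$ of level $t+1$ is a root with $m_t$ independent pairs $(\xi^i,\tau^i)$, where $\tau^i$ is a tree of level $t$ independent of $\xi^i$. By (5), a tree of level $t$ has $N_t$ nodes. Define $\widehat Q_1[b]=R_b$, $\widehat V_t[b]=\max_{\mathbf a}\widehat Q_t[b]$, and

$$\widehat Q_{t+1}[b](\mathbf x,\mathbf a;\tau)=R_b(\mathbf x,\mathbf a)+\frac\gamma{m_t}\sum_{i=1}^{m_t}\widehat V_t[b]\big(\mathsf{next}(\mathbf x,\mathbf a,\xi^i);\tau^i\big).$$

**Proposition 2** *For every grid state $\mathbf x$,*

$$\mathbb E_\tau\max_{\mathbf a}\big|\widehat Q_T[\nu](\mathbf x,\mathbf a;\tau)-Q_T[\nu](\mathbf x,\mathbf a)\big|\le\zeta B,\tag{7}$$

$$0\le\mathbb E_{b\sim\mu_{s_T}}V_T[b](\mathbf x)-V_T[\nu](\mathbf x)\le\zeta B.\tag{8}$$

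**Proof:** First, we show that a small scenario tree permits small blocks. Fix $\mathbf x$ and a tree $\tau$ of level $t\le T$. Label each action variable by its values at the $N_t$ nodes, and give each state variable a single label. A labeling determines the state and action at every node.

Let $g_j\in[0,B]$ be the expected discounted sum of $r_j$ along a uniformly random branch. It depends only on the labels in $C_j$. Unrolling the recursion gives $\widehat V_t[b](\mathbf x;\tau)=\mathrm{opt}(b)$. Lemma 5 with $\Lambda=q^{N_t}$ and $s=s_t=\Theta N_t$ now yields, for all $\mathbf x$ and $\tau$,

$$0\le\mathbb E_{b\sim\mu_{s_t}}\widehat V_t[b](\mathbf x;\tau)-\widehat V_t[\nu](\mathbf x;\tau)\le\sigma B.\tag{9}$$

The distribution $\mu_{s_t}$ does not depend on $\mathbf x$ or $\tau$.

Next, we show that small blocks permit a small branching factor one step earlier. Fix $t<T$ and $\mathbf x$, and define the sampling error

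$$\mathrm{err}_b(\mathbf a)=\frac1{m_t}\sum_i\widehat V_t[b]\big(\mathsf{next}(\mathbf x,\mathbf a,\xi^i);\tau^i\big)-\mathbb E_{\xi,\tau}\widehat V_t[b]\big(\mathsf{next}(\mathbf x,\mathbf a,\xi);\tau\big).$$

By (9), replacing $\nu$ with an average over $b\sim\mu_{s_t}$ increases each of the two terms by an amount in $[0,\sigma B]$. Therefore, for every outcome of the samples,

$$\max_{\mathbf a}|\mathrm{err}_\nu(\mathbf a)|\le\sigma B+\mathbb E_{b\sim\mu_{s_t}}\max_{\mathbf a}|\mathrm{err}_b(\mathbf a)|.$$

For a fixed block $b$, the error depends on $\mathbf a$ only through $C(b)$, which has at most $Ds_t^h$ variables. Taking the expectation over the samples and using (6),

$$\mathbb E\max_{\mathbf a}|\mathrm{err}_b(\mathbf a)|\le B\sqrt{\frac{\ln2+Ds_t^h\ln q}{2m_t}}\le B\sqrt{\frac{D\ln q}{\Theta}}\le\sigma B.$$

Hence $\mathbb E\max_{\mathbf a}|\mathrm{err}_\nu(\mathbf a)|\le2\sigma B$.

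Now let $d_t=\max_{\mathbf x}\mathbb E_\tau\max_{\mathbf a}|\widehat Q_t[\nu]-Q_t[\nu]|$, so that $d_1=0$. With $\mathbf x'=\mathsf{next}(\mathbf x,\mathbf a,\xi)$,

$$\widehat Q_{t+1}[\nu]-Q_{t+1}[\nu]=\gamma\,\mathrm{err}_\nu(\mathbf a)+\gamma\,\mathbb E_\xi\big[\mathbb E_\tau\widehat V_t[\nu](\mathbf x';\tau)-V_t[\nu](\mathbf x')\big].$$

The last bracket has absolute value at most $d_t$ for every $\mathbf x'$. Thus $d_{t+1}\le d_t+2\sigma B$, and $d_T\le2(T-1)\sigma B$. This proves (7).

Finally, an expected maximum is at least the maximum of the expectations. By induction, $V_t[b]\le\mathbb E_\tau\widehat V_t[b]$ for every $b$. Using (9) at $t=T$,

$$\mathbb E_bV_T[b]\le\mathbb E_\tau\mathbb E_b\widehat V_T[b]\le\mathbb E_\tau\widehat V_T[\nu]+\sigma B\le V_T[\nu]+(2T-1)\sigma B.$$

This is the upper bound in (8). The lower bound follows from convexity. ■

### 5.3 Quality of the solution

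Define the *trimmed reward* $R^+$ and the comparison function $U$ by

$$R^+=c(J)R_\nu+1-c(J),\qquad U=c(J)\int_0^1V^*[\phi(y)]\,dy+(1-c(J))B.$$

Thus $R^+$ replaces each discarded $r_j$ by its upper bound 1, and $R^+\ge R$.

**Proposition 3** *Always $U\ge R^++\gamma PU$, and some function in the span of $\mathcal B$ is within $2\zeta B$ of $U$ in max-norm. For every state, $\mathbb EU(\mathbf x)\le V^*(\mathbf x)+6\zeta B$.*

**Proof:** For the first claim, integrate the inequalities $V^*[b]\ge R_b+\gamma PV^*[b]$ over $b=\phi(y)$ and use $\int\phi=\nu$. For the second, replace each $V^*[b](\mathbf x)$ by $V_T[b]([\mathbf x])$, which lies in the span, and apply Lemma 1.

For the third, condition on $\mathcal T$. Inequality (8) and two uses of Lemma 1 give $\mathbb E_bV^*[b]\le V^*[\nu]+5\zeta B$. Also $c(J)V^*[\nu]\le V^*$, because $c(J)R_\nu\le R$. The discarded terms add at most $\zeta B$ in expectation, by (3). ■

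We can now state the main result.

**Theorem 1** *Consider a hybrid factored MDP as in Section 2, and let $\eta\in(0,1)$. There are constants $\varepsilon$ and $k$, and a random basis $\mathcal B$ computable in polynomial time, with $O(M)$ functions of at most $k$ variables each. For every $\psi$, there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le\eta$ such that the following hold.*

*(a) Take any basis containing $\mathcal B$ and any relaxed HALP. Every $\delta$-infeasible optimal solution satisfies, for every Lyapunov function $L$,*

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\frac{2\delta}{1-\gamma}+\min\Big\{\Gamma,\ \frac{2\psi^\top L}{1-\kappa}\min_{\mathbf w}\|V^*-H\mathbf w\|_{\infty,1/L}\Big\}.$$

*(b) The $\varepsilon$-HALP on $\mathcal B$ has an optimal solution. With no infeasibility hypothesis, every optimal solution satisfies*

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\Gamma.$$

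*(c) Part (b) also holds when the constraints use $R^+$ in place of $R$. The cost network then has treewidth less than $k$, and the program is equivalent to a linear program of size $O(M)$.*

**Proof:** Set $\Gamma=\psi^\top(U-V^*)+4\zeta B^2+4\zeta B$. Proposition 3 gives $U\ge V^*$ and $\mathbb E\Gamma\le14\zeta B^2=\eta$.

For (a), apply Proposition 1 once with $V^*$ and $L$, and once with $U$ and the constant Lyapunov function. In the second application, the approximation term is at most $2B\cdot2\zeta B$.

For (b) and (c), every function in the span of $\mathcal B$ depends only on $[\mathbf x]$. The constraints are therefore exactly the Bellman inequalities of the grid MDP, with reward $R$ or $R^+$. Since $R^+\ge R\ge0$, every feasible solution satisfies

$$H\mathbf w(\mathbf x)\ge V_T[c]([\mathbf x])\ge V^*(\mathbf x)-2\zeta B.$$

The program is finite and bounded below, and the constant $B$ is feasible, so an optimum exists. Proposition 1 with $U$ and $\beta=2\zeta B$ gives the error bound.

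In the trimmed program, each basis function, each backprojection and each remaining reward has its scope inside some $C(b)$. Lemma 4 bounds the treewidth. The variable elimination construction of [3] then gives an equivalent program, whose size is linear in the number of local functions and variables when the width and domain sizes are constant. ■

The guarantee can be amplified. In (b) and (c), the proof bounds the error by $\psi^\top H\widehat{\mathbf w}-\psi^\top V^*+4\zeta B$, which is at most $\Gamma$. By Markov's inequality, the run with the smallest objective among $i$ independent runs has error at most $2\eta$ with probability at least $1-2^{-i}$.

Part (a) does not bound the width of the combined basis. To obtain both guarantees efficiently, solve the original program and the trimmed program separately, add $\delta B$ and $2\zeta B$ to the respective solutions, and take the pointwise minimum. Both shifted functions dominate $V^*$, so the minimum satisfies both (1) and (2).

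### 5.4 Policies and max-norm error

A bound in $\|\cdot\|_{1,\psi}$ does not by itself control a policy. The scenario trees supply one.

**Theorem 2** *Under the same assumptions:*

*(a) There is a randomized stationary policy $\pi$ with $V^\pi\ge V^*-\eta$ in every state. Its actions can be computed in polynomial time, and in time $O(n+M)$ for bounded treewidth.*

*(b) One can compute in polynomial time a sum $\tilde V$ of $O(n)$ functions, each of at most $k$ variables, with $\mathbb E\|\tilde V-V^*\|_\infty\le\eta$.*

**Proof:** For (a), draw a fresh $\mathcal T$ and a fresh scenario tree at each step. Play a grid action $\widehat{\mathbf a}$ maximizing $\tilde Q(\mathbf x,\mathbf a)=c(J)\widehat Q_T[\nu]([\mathbf x],[\mathbf a];\tau)$. This is the root action of an optimal labeling in the proof of Proposition 2. Dynamic programming on $\mathcal T$ finds it with $O(M)$ tables of size at most $q^{\ell N_T}$.

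We have $0\le Q^*-c(J)Q^*[\nu]\le(1-c(J))B$. Together with (3), Lemma 1 and (7), this gives $\mathbb E\sup_{\mathbf a}|Q^*-\tilde Q|\le4\zeta B$ at every state. Hence $\mathbb E[V^*(\mathbf x)-Q^*(\mathbf x,\widehat{\mathbf a})]\le8\zeta B$. The loss $V^*-V^\pi$ is the expected discounted sum of these gaps along the trajectory, so it is at most $8\zeta B^2\le\eta$.

For (b), draw $\mathcal T$ and then $N=\lceil n\ln q/\zeta^2\rceil$ independent blocks $b_i\sim\mu_{s_T}$. Put

$$\tilde V(\mathbf x)=\frac{c(J)}N\sum_iV_T[b_i]([\mathbf x]).$$

Each summand is computed by value iteration on at most $k$ variables. There are at most $q^n$ grid states, so (6) bounds the expected max-norm sampling error by $\zeta B$. Adding the errors from (8), Lemma 1 and (3) gives $5\zeta B\le\eta$. ■

The scopes in (b) may overlap in a graph of large width. Proposition 4 below shows that this is unavoidable.

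### 5.5 Size of the constants

From (5), $s_{t+1}=\Theta(1+s_t^{h+1})\le s_t^{h+3}$, so $s_T\le\Theta^{(h+3)^{T-1}}$. Fix $\gamma,K,q_0$ and the treewidth. Then $T=O(\log(1/\eta))$, while $1/\varepsilon$, $h$, $\ell$ and $\Theta$ are polynomial in $1/\eta$. Consequently $\log\log k=O(\log^2(1/\eta))$, and the program in Theorem 1(c) has size $q^{O(k)}M$.

## 6 Examples and limits

### 6.1 A tree on which the earlier bound stays large

Take state variables $X_1,\dots,X_N$ and action variables $A_0,\dots,A_N$, all with values $\pm1$. Let $X_i'=A_i$ with probability $3/4$, let $\gamma>0$, and let

$$R=\frac1N\sum_{i=1}^N\frac{1+A_0X_i}2.$$

The interaction graph is a tree, so Theorem 1 achieves any error $\eta$ with constant width.

**Proposition 4** *In this example, suppose the cost network of a basis has treewidth $o(N)$. Then, for every $\psi$ and every Lyapunov function, the last term of (1) is at least $(\frac16-o(1))\frac{\gamma}{1-\gamma}$.*

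**Proof:** The next state depends on neither $\mathbf x$ nor $A_0$. So $V^*(\mathbf x)$ equals $\frac12|\bar x|$ plus a constant, where $\bar x$ is the average of the $x_i$.

By the separator property of treewidth [16, Observation 14], the indices split into sets $I,I'$ of size at most $2N/3$ and a remainder of size $o(N)$, such that no basis function depends on both $I$ and $I'$. For signs $u,u'$, let $\mathbb E_{u,u'}$ be the next-state expectation when $A_i$ is $u$ on $I$, $u'$ on $I'$, and 1 elsewhere. The functional $\Phi(f)=\sum_{u,u'}uu'\,\mathbb E_{u,u'}f$ vanishes on the span of the basis.

Since $\bar x$ has variance at most $1/N$ under each of these laws,

$$\mathbb E_{u,u'}\tfrac12|\bar x|=\frac{\big|u|I|+u'|I'|\big|}{4N}+o(1).$$

Hence $\Phi(V^*)=\min(|I|,|I'|)/N+o(1)\ge\frac13-o(1)$.

The Lyapunov inequality gives $\gamma\,\mathbb E_{u,u'}L\le L(\mathbf x)$ for every $\mathbf x$, so $\mathbb E_{u,u'}L\le\psi^\top L/\gamma$. If $|V^*-H\mathbf w|\le eL$, then $\frac13-o(1)\le4e\,\psi^\top L/\gamma$. Finally, $\kappa\ge\gamma$, by the Lyapunov inequality at a minimizer of $L$. The claim follows. ■

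The values of this MDP lie in $[0,1/(1-\gamma)]$. So for every such basis, (1) leaves a constant fraction of that range unresolved.

### 6.2 The unit of error

Our errors are measured against the sum of the local reward ranges. This sum could exceed the range of $R$ when terms cancel. For discrete models of bounded treewidth, the difference costs only a constant factor.

**Proposition 5** *If all variables are discrete and $\mathcal G$ has treewidth at most $\omega$, then $R$ can be rewritten as a constant plus $O(M)$ terms on cliques of $\mathcal G$ whose ranges sum to at most $(\omega+1)2^\omega q_0^{\omega+1}(\max R-\min R)$.*

**Proof:** Number the values of each variable from 0. Expand $R$ into a constant plus monomials $\beta_{S,z}\prod_{v\in S}\mathbf 1\{v=z_v\}$ with all $z_v\ne0$, collecting equal monomials. Properly color a chordal supergraph of treewidth at most $\omega$ with $\omega+1$ colors. The *type* of a monomial is its set of (color, value) pairs. There are at most $q_0^{\omega+1}$ types.

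Fix a type with $r$ colors. For signs $u_v$, let $F(u)=\sum\beta_{S,z}\prod_{v\in S}u_v$, summed over the monomials of that type. For signs $t_1,\dots,t_r$, form a point as follows. A variable $v$ of the $i$th color takes the type's value for that color if $u_v=t_i$ and the value is in its domain. All other variables are 0. Sum $R$ over these $2^r$ points with weights $\prod_it_i$. Monomials of other types vanish or cancel, so the sum is $F(u)$. Thus $|F|\le2^{r-1}(\max R-\min R)$.

Charge each monomial to its first vertex in a perfect elimination order. The later neighbors of a vertex form a clique and so have distinct colors. Each vertex therefore receives at most one monomial of the type. Some color receives at least a fraction $1/r$ of the type's total $\sum|\beta_{S,z}|$.

Write $F=\sum_vu_vF_v$ over the vertices of that color, and choose the other signs uniformly. Then $\mathbb E|F_v|$ is at least the absolute value of each coefficient of $F_v$. Taking $u_v$ to be the sign of $F_v$ gives $\sum|\beta_{S,z}|\le r\max|F|$. Summing over the types completes the proof. ■

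Theorems 1 and 2 therefore hold for such models under the usual normalization $R\in[0,1]$, after rewriting the reward and changing the constants.

### 6.3 What cannot be improved

Some restriction on the graph is needed for an efficient algorithm. With action variables as Boolean variables and clauses as rewards, $(1-\gamma)V^*$ is the optimum of a Max-3SAT instance. Approximating it within some fixed constant is NP-hard [23].

For planar graphs, the running time cannot also be polynomial in $1/\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking $\eta$ to be a small multiple of $1/M$ would decide planar 3SAT [24].

## 7 Conclusions

For hybrid factored MDPs on graphs of bounded treewidth or with an excluded minor, the unknown approximation term in the $\varepsilon$-HALP bound can be replaced by any prescribed accuracy. The required basis has linear size and bounded scopes, the grid resolution is independent of the dimension, and the trimmed program has bounded width. The same analysis gives near-optimal policies and uniform approximations of the value function.

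The main open question is the dependence on the accuracy and the horizon. Our scope sizes come from a recursion that compounds at every time step, and we do not know how much of this growth is necessary.
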